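# Realizing Regular Multi-Dimensional Diffusions Exactly by a One-Dimensional Population Model for a Transdermal Alcohol Biosensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Population models for transdermal alcohol biosensors postulate that the sensor reads the mean output of a family of one-dimensional diffusion equations with random coefficients. We ask which systems have this form exactly, when the diffusivity may depend on depth and the coefficients obey uniform ellipticity and Lipschitz bounds. For an impulse response that is the Laplace transform of a finite signed measure with a finite logarithmic moment, we show that three positivity conditions are necessary and sufficient. We deduce that a heterogeneous, anisotropic diffusion in any dimension has exactly the input/output map of such a population. This requires that the source and sensor be distributed over disjoint smooth regions, and that the fastest routes between them lie in an interior part of the medium where the coefficients are smooth. Some regularity hypothesis is necessary, and constant diffusivities do not suffice even for a homogeneous ball. For these media, pooled least squares over a sufficiently large bounded class of populations has mean squared prediction error $O(n^{-1}\log^2 n)$.

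## 1. Introduction

A transdermal biosensor records the ethanol that has diffused from the blood to the surface of the skin. Converting this transdermal alcohol concentration (TAC) into blood alcohol concentration (BAC) requires a forward model of the skin. Skin is a three-dimensional, heterogeneous and anisotropic medium, whose geometry cannot be measured for each wearer.

Sirlanci et al. [13] proposed a way around this difficulty. Their working hypothesis is that a reading is an average over many diffusion processes acting at once. They therefore take a one-dimensional diffusion equation with random parameters, identify TAC with its mean output, and fit the distribution of the parameters by pooled least squares. This *population model* underlies later work on deconvolution [14] and nonparametric estimation [1], and is an instance of the aggregate data problems of [2]. The consistency theorem in [13] assumes that some distribution reproduces the expected data exactly.

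Our subject is whether such a distribution exists. The members of a population do not interact, whereas pathways through real tissue exchange ethanol laterally. A three-dimensional medium also has on the order of $\lambda^{3/2}$ decay rates below $\lambda$, and a one-dimensional medium only $\lambda^{1/2}$. Moreover, the framework of [13] requires a compact parameter set, with uniformly bounded and coercive forms. We keep this requirement, but let the random diffusivity be a Lipschitz function of depth and the evaporation rate be random. We obtain the following results.

1. Let $k(t)=\int e^{-\lambda t}d\nu(\lambda)$, where $\nu\ne0$ is a finite signed measure with a finite logarithmic moment. Theorem 5.1 gives necessary and sufficient conditions for $k$ to be the impulse response of a population. They are that $k$ be positive, that $\nu$ be positive near the bottom of its support, and that the wave $\int\cos(\tau\sqrt\lambda)\,d\nu$ satisfy a sign condition near its first arrival. The bottom of the support and the arrival time must both be positive.
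2. These conditions hold for a skin of any dimension with a smoothly distributed source and sensor, provided its fastest routes are interior and its coefficients are smooth near them (Theorem 6.1). Elsewhere the coefficients need only be bounded, measurable and elliptic, and create no shortcut. For such a skin the working hypothesis holds exactly, for all inputs and all times.
3. A regularity hypothesis cannot be omitted (Example 6.1), nor can the dependence on depth (Proposition 7.1).
4. For the skins in item 2, the pooled estimator over a large enough class has a nearly parametric prediction error (Theorem 7.1). The representing distribution, however, is never unique (Proposition 7.2).

The closest earlier results concern finite state spaces. O'Cinneide [9,10] characterized phase-type laws by rationality of the transform, positivity of the density and a dominant pole condition. Miclo [7] showed that the absorption time of a finite reversible chain is a mixture of sums of independent exponential variables. Since one-dimensional passage times are such sums [6], our theorems are diffusion counterparts of theirs. The new difficulty is the uniform bound: a mixture of sums of exponentials need not come from diffusion equations with uniformly bounded Lipschitz coefficients, and the condition on the wave is a further obstruction. In hydrology, non-interacting stream tubes are used as a modeling approximation in a similar spirit [3].

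Our approach uses the Gelfand–Levitan equation [4] to move a few eigenvalues of a one-dimensional skin, at arbitrarily high frequency, without losing control of its coefficients. Averaging such moves shows that a single skin is an interior point of the cone of population responses, in a suitable norm. Positivity then handles every signal that arrives later than this skin's own. Here we borrow uniformization from the proof of O'Cinneide's theorem by Horváth and Telek [5], and truncation of infinite products from Hirschman and Widder [16].

The paper is organized as follows. Section 2 formulates the population model, and Section 3 constructs skins with prescribed spectra. Section 4 proves the absorption theorem, and Section 5 the characterization. Section 6 treats multi-dimensional skin, Section 7 treats the estimator, and Section 8 has concluding remarks.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $*$ is convolution on $[0,\infty)$. We use the following *support principle*, a form of the theorem on bounded moments [8]. If the Laplace transform of a signed measure on $[0,\infty)$ converges absolutely for large $z$ and is $O(e^{-Lz})$ as $z\to+\infty$, then the measure vanishes on $[0,L)$.

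## 2. The One-Dimensional Population Model and its Abstract Formulation

A member of the population is the system

$$\varphi_t=(q_1(\eta)\varphi_\eta)_\eta,\quad 0<\eta<1,\qquad \varphi(0,\eta)=0, \tag{2.1}$$

$$q_1(0)\varphi_\eta(t,0)=q_0\varphi(t,0),\qquad q_1(1)\varphi_\eta(t,1)=q_2u(t),\qquad y(t)=\varphi(t,0). \tag{2.2}$$

Here $u$ is BAC and $y$ is TAC. The model of [13] has $q_0=1$ and $q_1$ constant. For $\Lambda\ge1$, let $Q_\Lambda$ be the set of $q=(q_0,q_1)$ with

$$\Lambda^{-1}\le q_0\le\Lambda,\qquad \Lambda^{-1}\le q_1\le\Lambda,\qquad \operatorname{Lip}(q_1)\le\Lambda .$$

This set is compact in the uniform metric. On it the forms $q_0\psi_1(0)\psi_2(0)+\int_0^1q_1\psi_1'\psi_2'$ satisfy the boundedness, coercivity and measurability conditions of [13].

The eigenvalues $0<\lambda_0<\lambda_1<\cdots$ depend continuously on $q$, and $\lambda_n\ge\pi^2n^2/\Lambda$. The normalized eigenfunctions $\phi_n$ are uniformly bounded, because $\phi_n^2+q_1\phi_n'^2/\lambda_n$ has integral at most 2 and a bounded logarithmic derivative. The output is $y=q_2\,k_q*u$, where $k_q$ and its Laplace transform are

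$$k_q(t)=\sum_n\phi_n(0)\phi_n(1)e^{-\lambda_nt},\qquad G_q(s)=\frac1{q_0}\prod_n\Big(1+\frac s{\lambda_n}\Big)^{-1}. \tag{2.3}$$

The product is Hadamard's factorization of $1/G_q$, an entire function of order $1/2$. It follows that

$$k_q(t)=\phi_0(0)\phi_0(1)\,e^{-\lambda_0t}F(t), \tag{2.4}$$

where $F$ is the distribution function of a sum of independent exponential variables with rates $\lambda_n-\lambda_0$, $n\ge1$. In particular $F$ is continuous, and $F$ and $k_q$ are positive for $t>0$.

A *population* is a law for $(q,q_2)$ under which $q$ lies in some fixed $Q_\Lambda$ and $q_2\ge0$ is integrable. Its mean output is $k*u$, with $k=\int k_q\,d\mu$ and $\mu(\cdot)=\mathbb E[q_2;\,q\in\cdot]$. Every finite positive measure $\mu$ on $Q_\Lambda$ arises in this way, even with $q_2$ constant. We set

$$\mathcal C_\Lambda=\Big\{\int_{Q_\Lambda}G_q\,d\mu:\ \mu\ge0\text{ finite}\Big\},\qquad \mathcal C=\bigcup_\Lambda\mathcal C_\Lambda .$$

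Since $\mu(Q_\Lambda)\le\Lambda\int G_q(0)\,d\mu$, weak compactness shows that the convex cone $\mathcal C_\Lambda$ is closed under pointwise convergence on $s\ge0$. By the Hahn–Banach theorem it is also closed under convergent integrals against positive measures. The next lemma supplies a uniform $\Lambda$ when one is not known in advance.

**Lemma 2.1** Let $x\mapsto S_x\in\mathcal C_{\Lambda_0}$ be pointwise continuous on an interval $X$, with $S_x(0)$ bounded, and let $m\neq0$ be a finite positive measure on $X$. If $E+\frac12m(X)S_x\in\mathcal C$ for every $x\in X$, then $E+\int S_x\,dm\in\mathcal C$.

**Proof** The closed sets $X_\Lambda=\{x:E+\frac12m(X)S_x\in\mathcal C_\Lambda\}$ increase to $X$. Choose one with $m(X_\Lambda)\ge\frac12m(X)$. Averaging over it gives
$$E+\frac{m(X)}{2m(X_\Lambda)}\int_{X_\Lambda}S_x\,dm\in\mathcal C_\Lambda .$$
The rest of $\int S_x\,dm$ belongs to $\mathcal C_{\Lambda_0}$. ∎

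## 3. One-Dimensional Skins with Prescribed Spectra

For $\alpha,\tau>0$ put

$$\zeta=\sqrt{s+\alpha},\qquad B_\tau(s)=\frac1{\zeta\sinh\tau\zeta},\qquad \lambda_n^0=\alpha+\Big(\frac{n\pi}\tau\Big)^2 .$$

The poles of $B_\tau$ are the points $-\lambda_n^0$, $n\ge0$. Call a sequence $(\lambda_n)_{n\ge0}$ *$M$-admissible* if, for some $\alpha,\tau\in[1/M,M]$,

$$\lambda_0\ge\frac1M,\qquad \lambda_{n+1}-\lambda_n\ge\frac{n+1}M,\qquad|\lambda_n-\lambda_n^0|\le M(n+1),$$

and $J=\{n:\lambda_n\ne\lambda_n^0\}$ has at most $M$ elements. The elements of $J$ may be arbitrarily large.

**Lemma 3.1** For each $M$ there is a $\Lambda$ such that every $M$-admissible sequence is the spectrum of some $q\in Q_\Lambda$. Consequently
$$B_\tau(s)\prod_{n\in J}\frac{s+\lambda_n^0}{s+\lambda_n}\in\mathcal C_\Lambda .$$

**Proof** All constants depend only on $M$. Let $e_n^0=c_n\cos(n\pi x/\tau)$ be the orthonormal cosine basis of $L_2(0,\tau)$. Put $e_n=c_n\cos(x\sqrt{\lambda_n-\alpha})$ and define $Te_n^0=e_n$. Then $\|T\|\le C$.

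We first bound $T^{-1}$. Since $T$ fixes $e_n^0$ for $n\notin J$, it is enough to bound the determinant of its $J\times J$ block away from zero. We have

$$\langle e_n,e_m^0\rangle=(-1)^mc_nc_m\frac{\Delta_0(\lambda_n)}{\lambda_n-\lambda_m^0},\qquad \Delta_0(\lambda)=\sqrt{\lambda-\alpha}\,\sin(\tau\sqrt{\lambda-\alpha}).$$

By continuity we may assume that no denominator in this block vanishes. For $\lambda\ge0$ we have $|\Delta_0(\lambda)|\ge c\min_m|\lambda-\lambda_m^0|$. For $n\in J$ and $m\notin J$ we have $|\lambda_n-\lambda_m^0|\ge c(n+1)$. Hence, for $n\in J$,

$$\frac{|\Delta_0(\lambda_n)|}{\prod_{m\in J}|\lambda_n-\lambda_m^0|}\ge\frac{c(n+1)}{\prod_{m\in J}\max\{n+1,|\lambda_n-\lambda_m^0|\}}\ge\frac c{\prod_{m\in J\setminus\{n\}}|n^2-m^2|}.$$

Both $|\lambda_n-\lambda_m|$ and $|\lambda_n^0-\lambda_m^0|$ are at least $c|n^2-m^2|$. Cauchy's determinant formula therefore gives the required bound, and $TT^*\ge cI$.

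The operator $TT^*-I$ has the smooth, uniformly bounded kernel
$$\mathsf F(x,y)=\sum_{n\in J}\big(e_n(x)e_n(y)-e_n^0(x)e_n^0(y)\big).$$
Let $K$ solve
$$K(x,y)+\mathsf F(x,y)+\int_0^xK(x,z)\mathsf F(z,y)\,dz=0,\qquad 0\le y\le x,$$
and put $p(x)=K(x,x)$. The Gelfand–Levitan theorem [4, §1.5] states that $(\lambda_n)$ is the spectrum of

$$-f''+(2p'+\alpha)f,\qquad f'(0)=p(0)f(0),\quad f'(\tau)=p(\tau)f(\tau). \tag{3.1}$$

The last condition takes this form because $\lambda_n-\lambda_n^0\to0$. The compression of $TT^*$ to $L_2(0,x)$ is still at least $cI$. Thus $\|K(x,\cdot)\|_2\le C$, and the integral equation gives $|p|\le C$.

Let $Y''=(2p'+\alpha)Y$, with $Y(\tau)=1$ and $Y'(\tau)=p(\tau)$. If $Y(x_0)=0$, the quadratic form of (3.1) would vanish on $Y1_{[x_0,\tau]}$, contradicting $\lambda_0>0$. So $Y>0$. With $h=p(0)-Y'(0)/Y(0)$, evaluating the form on $Y$ gives

$$hY(0)^2\ge\lambda_0\|Y\|_2^2. \tag{3.2}$$

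The function $r=Y'/Y-2p$ satisfies
$$r'=\alpha-(Y'/Y)^2\le\alpha,\qquad r(0)=-h-p(0)\le C,\qquad r(\tau)=-p(\tau)\ge-C.$$
Therefore $|r|\le C$, and so $|Y'/Y|\le C$ and $h\le C$.

Put $Z=Y^2/\|Y\|_2^2$. The substitutions $f=Y\varphi$ and $\eta=\int_0^xZ$ turn (3.1) into the eigenvalue problem for (2.1), (2.2), with $q_1=Z^2$ and $q_0=hZ(0)$. By (3.2), $q_0\ge\lambda_0$. Hence $q\in Q_\Lambda$, and the last assertion follows from (2.3). ∎

## 4. Absorption of Late-Arriving Signals

Fix $\tau>0$ and $0<\beta<\kappa_1\le\alpha$. By Lemma 3.1,

$$S(s)=S_{\tau,\beta}(s)=\frac{s+\alpha}{s+\beta}B_\tau(s)=\frac{\zeta}{(s+\beta)\sinh\tau\zeta} \tag{4.1}$$

is the transfer function of a single skin. Its eigenvalues are $\beta_0=\beta$ and $\beta_n=\lambda_n^0$ for $n\ge1$. Let $d_S(\lambda)=\min_{n\ge1}|\lambda-\beta_n|$, so that $d_S(\lambda)\le C\sqrt\lambda$ for $\lambda\ge\kappa_1$. Let $\mathcal A$ be the space of functions

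$$R(s)=x+\int\frac{d\sigma(\lambda)}{s+\lambda},\qquad\|R\|=|x|+\int\frac{d|\sigma|}{d_S}<\infty,$$

where $x\in\mathbb R$ and $\sigma$ is a signed Radon measure on $[\kappa_1,\infty)\setminus\{\beta_n\}$.

**Lemma 4.1** There is an $\epsilon_0>0$ such that $S(1+R)\in\mathcal C$ whenever $R\in\mathcal A$ and $\|R\|\le\epsilon_0$.

**Proof** Given $\lambda\ge\kappa_1$, choose $n\ge1$ with $|\beta_n-\lambda|=d_S(\lambda)$, and let $\xi=\frac12(\beta_{n-1}+\min\{\lambda,\beta_n\})$. Each of $\xi-\beta_{n-1}$, $\lambda-\xi$, $\beta_n-\xi$ and $\beta_{n+1}-\lambda$ lies between $cn$ and $Cn$. Set

$$T_1=\frac{s+\beta_n}{s+\lambda},\qquad T_2=\frac{(s+\beta_n)(s+\beta_{n+1})}{(s+\xi)(s+\lambda)},\qquad T_3=\frac{s+\beta_{n-1}}{s+\xi}.$$

By Lemma 3.1, $S$ and the $ST_i$ lie in $\mathcal C_\Lambda$, with $\Lambda$ independent of $\lambda$. The numbers

$$a=\frac{\beta_{n+1}-\lambda}{\lambda-\xi},\qquad a'=\frac{(\beta_n-\xi)(\beta_{n+1}-\xi)}{(\lambda-\xi)(\xi-\beta_{n-1})}$$

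lie between two positive constants, and partial fractions give

$$T_1=1+\frac{\beta_n-\lambda}{s+\lambda},\qquad\frac{T_2+a'T_3}{1+a'}=1-\frac a{1+a'}\,\frac{\beta_n-\lambda}{s+\lambda}.$$

The two residues have opposite signs. By convexity there is an $\epsilon_0\in(0,1]$ such that
$$S\Big(1\pm\frac{\epsilon_0d_S(\lambda)}{s+\lambda}\Big)\in\mathcal C_\Lambda\qquad\text{for all }\lambda\ge\kappa_1 .$$
Integrate against $d\sigma_\pm/(\epsilon_0d_S)$. If $\|R\|\le\epsilon_0$, adding a nonnegative multiple of $S$ then gives $S(1+R)$. ∎

**Lemma 4.2** Let $E(s)=\int(s+\lambda)^{-1}d\nu$, where $\nu$ is a finite signed measure on $\{\beta\}\cup[\kappa_1,\infty)$. Suppose that $E(s)=O(e^{-L\sqrt s})$ as $s\to+\infty$, for some $L>\tau$. Then $E/S\in\mathcal A$, with constant term zero.

**Proof** The entire function $\Delta=1/S$ satisfies $|\Delta'(s)|\le Ce^{\tau|\operatorname{Re}\zeta|}$. In particular $\Delta'$ is bounded on $(-\infty,0]$, so $|\Delta(-\lambda)|\le Cd_S(\lambda)$. Also $\Delta(-\beta)=0$. Hence $d\sigma=\Delta(-\lambda)\,d\nu$ defines an element $R\in\mathcal A$ with constant term zero. Consider the entire function

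$$\Psi(s)=E(s)\Delta(s)-R(s)=\int\frac{\Delta(s)-\Delta(-\lambda)}{s+\lambda}\,d\nu(\lambda).$$

The sublevel sets of $|\operatorname{Re}\zeta|$ are convex in the $s$-plane, so $|\Psi(s)|\le Ce^{\tau|\operatorname{Re}\zeta|}$. Thus $\Psi$ has order at most $1/2$ and is bounded on the negative axis. It tends to zero along the positive axis, because $L>\tau$. The Phragmén–Lindelöf and Liouville theorems give $\Psi=0$. ∎

The next lemma is a version of O'Cinneide's theorem that allows continuous spectrum. Its proof adapts the uniformization argument of [5].

**Lemma 4.3** Let $\theta$ be a finite signed measure on $\{\beta\}\cup[\kappa_1,\beta_N]$ with $\theta(\{\beta\})>0$. Suppose that $\int e^{-\lambda t}d\theta>0$ for $t>0$, and that $H(s)=\int(s+\lambda)^{-1}d\theta\sim s^{-N-1}$ as $s\to\infty$. Then there are distinct numbers $x_1,\dots,x_m>\beta_N$, none equal to a $\beta_n$, such that

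$$H(s)=\int\frac{d\varpi(\Pi)}{\Pi(s)}.$$

Here $\varpi$ is a finite positive measure on monic polynomials $\Pi$ of degree at least $N+1$. Each $\Pi$ is a product of distinct factors, taken from $s+\beta$, the $s+x_i$, and at most one $s+\lambda$ with $\lambda\in[\kappa_1,\beta_N]$.

**Proof** The asymptotics of $H$ mean that $\int\lambda^jd\theta=0$ for $j<N$ and $\int(-\lambda)^Nd\theta=1$. We claim that, for all large $x$,
$$\theta_j(x)=\int(1-\lambda/x)^j\,d\theta>0\qquad\text{for every }j\ge N.$$
Otherwise there are counterexamples with $x\to\infty$ and $j/x\to t\in[0,\infty]$. Each case is impossible:

- If $0<t<\infty$, then $\theta_j(x)\to\int e^{-\lambda t}d\theta>0$.
- If $t=\infty$, then $\theta_j(x)(1-\beta/x)^{-j}\to\theta(\{\beta\})>0$.
- If $t=0$, the binomial theorem and $\binom ji\le\binom jNj^{i-N}$ give $\theta_j(x)=\binom jNx^{-N}(1+O(j/x))$.

Fix such an $x>\beta_N$, and choose $m>N$ with
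$$(x-\beta)^m\theta(\{\beta\})>\int_{\lambda\ge\kappa_1}(x-\lambda)^m\,d|\theta|.$$
Take distinct $x_i$ near $x$, avoiding the $\beta_n$, and put $\pi_j(\lambda)=\prod_{i\le j}(x_i-\lambda)$. If the $x_i$ are near enough, the finitely many strict inequalities with $N\le j\le m$ persist with $\pi_j$ in place of $(x-\lambda)^j$. Now integrate against $\theta$ the identity

$$\frac1{s+\lambda}=\sum_{j<m}\frac{\pi_j(\lambda)}{\pi_{j+1}(-s)}+\frac{\pi_m(\lambda)}{\pi_m(-s)(s+\lambda)}.$$

The terms with $j<N$ vanish, and those with $N\le j<m$ have positive coefficients. In the last term, treat the negative part of $\theta$ by writing
$$-\frac1{s+\lambda}=\frac{\lambda-\beta}{(s+\beta)(s+\lambda)}-\frac1{s+\beta}.$$
By the choice of $m$, the total coefficient of $1/(\pi_m(-s)(s+\beta))$ remains positive. ∎

**Theorem 4.1** (Absorption) Let $E$ be as in Lemma 4.2, and suppose that $\int e^{-\lambda t}d\nu\ge0$ for $t>0$. Then $E+\epsilon S\in\mathcal C$ for every $\epsilon>0$.

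**Proof** After rescaling $E$, it suffices to take $\epsilon=3$. Let $R=E/S\in\mathcal A$ have measure $\sigma$. Split $\sigma=\sigma_1+\sigma_2$ into its parts on $[\kappa_1,K]$ and $(K,\infty)$. Write $R=R_1+R_2$ accordingly, and put $r_i(t)=\int e^{-(\lambda-\beta)t}d\sigma_i$, so that $\|r_i\|_{L_1}\le C\|R_i\|$.

Take $K$ so large that $\|R_2\|\le\epsilon_0$ and $\|r_2\|_{L_1}\le\frac12$. Then $S(1+R_2)\in\mathcal C$, and it remains to prove that $S(2+R_1)\in\mathcal C$.

Let $F$ be the distribution function in (2.4) for $S$. The positivity hypothesis says that $F*(r_1+r_2)\ge0$. Since $F$ is nondecreasing,

$$F+F*r_1\ge\tfrac12F. \tag{4.2}$$

Let $F_N$ be the distribution function of the sum of the first $N$ exponential variables defining $F$. Then $F_N\to F$ uniformly. Choose $t_0>0$ with $\int_0^{t_0}|r_1|\le\frac12$. On $(0,t_0]$, monotonicity gives $F_N+F_N*r_1\ge\frac12F_N>0$. On $[t_0,\infty)$, (4.2) gives $F_N+F_N*r_1\ge\frac14F(t_0)$ for large $N$. Fix such an $N$ with $\beta_N>K$, and set

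$$P(s)=\prod_{n=0}^N(s+\beta_n),\qquad H=\frac{1+R_1}P .$$

The partial fraction coefficients of $1/((s+\lambda)P(s))$ are $O(1/d_S(\lambda))$ for $\lambda\in[\kappa_1,K]$. Hence $H$ comes from a finite measure on $\{\beta\}\cup[\kappa_1,\beta_N]$. Its inverse Laplace transform is a positive multiple of $e^{-\beta t}(F_N+F_N*r_1)$. The lower bounds just proved show that this function and the atom at $\beta$ are positive. So Lemma 4.3 applies, and
$$1+R_1=\int\frac P\Pi\,d\varpi(\Pi).$$

The function $SP/\Pi$ may have too many poles to come from an admissible sequence. We correct this by deleting distant ones. If $\deg\Pi=N+1+j$, put

$$T_{\Pi,l}=\frac P\Pi\prod_{i=1}^j\Big(1+\frac s{\beta_{l+i}}\Big),\qquad\text{where }\beta_l>\max_ix_i .$$

Multiplying $S$ by $T_{\Pi,l}$ removes $N+1+j$ poles and inserts as many. The resulting poles are separated uniformly in $\Pi$. By Lemma 3.1, $ST_{\Pi,l}\in\mathcal C_\Lambda$, with $\Lambda$ depending on $l$ but not on $\Pi$.

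The functions $P/\Pi$ are uniformly bounded in $\mathcal A$, because $P(-\beta)=0$ and $|P(-\lambda)|\le Cd_S(\lambda)$ on $[\kappa_1,\beta_N]$. Passing to $T_{\Pi,l}$ multiplies each residue by $1+O(1/\beta_l)$ and changes the constant term by $O(1/\beta_l)$. Therefore
$$1+R_1=\int T_{\Pi,l}\,d\varpi+R_3,$$
with $\|R_3\|\le\epsilon_0$ for large $l$. By Lemma 4.1,
$$S(2+R_1)=\int ST_{\Pi,l}\,d\varpi+S(1+R_3)\in\mathcal C.\qquad∎$$

## 5. Characterization of Population Responses

A finite signed measure $\nu$ on $[0,\infty)$ has a *kernel*, a *transform* and, for $\alpha\ge0$, an *$\alpha$-trace*:

$$k(t)=\int e^{-\lambda t}d\nu,\qquad G(s)=\int\frac{d\nu}{s+\lambda},\qquad w_\alpha(\tau)=\int\cos(\tau\sqrt{\lambda-\alpha})\,d\nu .$$

Each determines $\nu$. The trace is continuous and bounded by $\|\nu\|e^{\tau\sqrt\alpha}$. For $s,t>0$,

$$\zeta G(s)=\int_0^\infty e^{-\zeta\tau}w_\alpha(\tau)\,d\tau,\qquad k(t)=\frac{e^{-\alpha t}}{\sqrt{\pi t}}\int_0^\infty e^{-\tau^2/4t}w_\alpha(\tau)\,d\tau. \tag{5.1}$$

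Write $w=w_0$ and $W(\tau)=\int_0^\tau w$. For $\nu\ne0$, let $\kappa=\min\operatorname{supp}\nu$, and let $\ell=\inf\{\tau\ge0:w(\tau)\neq0\}$ be the first arrival time. Let $\mathcal M$ be the class of measures with $\int\log(2+\lambda)\,d|\nu|<\infty$.

**Theorem 5.1** Let $0\ne\nu\in\mathcal M$. Then $G\in\mathcal C$ if and only if the following three conditions hold.

(a) $k(t)>0$ for all $t>0$.

(b) $\kappa>0$, and the restriction of $\nu$ to $[\kappa,\kappa+\gamma]$ is a positive measure for some $\gamma>0$.

(c) $\ell>0$, and $w+C_0W\ge0$ on $[\ell,L]$ for some $C_0\ge0$ and $L>\ell$.

The conditions are necessary for every finite $\nu\ne0$.

We first record a lemma on the mixtures $B[f]=\frac12\int f(\tau)B_\tau\,d\tau$.

**Lemma 5.1** Let $f=\chi v$, where $\chi\in C_c^\infty(0,\infty)$ and $v$ is the $\alpha$-trace of a measure in $\mathcal M$. Then $B[f]$ is the transform of a finite measure on $[\alpha,\infty)$. If $f\in C_c^\infty(0,\infty)$, this measure is in $\mathcal M$. If $f$ vanishes on $[0,\ell]$, the $\alpha$-trace of $B[f]$ equals $f$ on $[0,3\ell]$ and is bounded by $C_\ell\|f\|_\infty(1+\tau)$, and its kernel is bounded by $\ell^{-1}\|f\|_{L_1}e^{-\alpha t}$.

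**Proof** The kernel of $B_\tau$ is $\tau^{-1}e^{-\alpha t}\big(1+2\sum_{n\ge1}(-1)^ne^{-(n\pi/\tau)^2t}\big)$. So the measure of $B[f]$ consists of an atom at $\alpha$ and, in the variable $\omega=\sqrt{\lambda-\alpha}$, the density
$$\frac1\omega\sum_{n\ge1}(-1)^nf(n\pi/\omega).$$
This density vanishes for $\omega$ below some $\omega_0>0$. Put $\hat f(\omega)=\int f(\tau)\cos\omega\tau\,d\tau$. By Poisson summation the density is at most $\frac2\pi\sum_{j\ge0}|\hat f((2j+1)\omega)|$ in modulus. Its $L_1$ norm is therefore at most

$$\sum_{j\ge0}\frac1{2j+1}\int_{(2j+1)\omega_0}^\infty|\hat f|\,d\omega\le C\int_0^\infty|\hat f(\omega)|\log(2+\omega)\,d\omega .$$

This is finite, because the Fourier transform of $\chi$ decreases rapidly and the measure of $v$ is in $\mathcal M$. For smooth $f$ the density itself decreases rapidly.

The expansion $\zeta B_\tau=2\sum_{j\ge0}e^{-(2j+1)\tau\zeta}$ shows that the trace is $\sum_j(2j+1)^{-1}f(\tau/(2j+1))$. The kernel bound follows from (2.4). ∎

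**Proof of Theorem 5.1** *Necessity.* Let $G=\int G_q\,d\mu$. Condition (a) follows from (2.4).

By compactness, $\lambda_1(q)-\lambda_0(q)\ge2\gamma$ on $Q_\Lambda$ for some $\gamma>0$. Let $\nu_0\ge0$ be the image of $\phi_0(0)\phi_0(1)\,d\mu$ under $q\mapsto\lambda_0(q)$, and let $\kappa_0=\min\operatorname{supp}\nu_0>0$. By (2.3), the kernel of $\nu-\nu_0$ is $O(e^{-(\kappa_0+2\gamma)t})$. The support principle gives (b).

For (c), let $x=\int_0^\eta q_1^{-1/2}\in[0,\tau_q]$, $Z=\sqrt{q_1}$ and $r=Z_x/2Z$. The function $r$ is bounded uniformly in $q$. Let $\psi$ solve $(Z\psi_x)_x=z^2Z\psi$, with $\psi(0)=1$ and $\psi_x(0)=h=q_0/Z(0)$. Then $1/G_q(z^2)=(Z\psi_x)(\tau_q)$. The functions $f_\pm=\frac12e^{-zx}\sqrt Z\,(\psi\pm\psi_x/z)$ satisfy

$$f_+'=rf_-,\qquad f_-'=-2zf_-+rf_+,\qquad f_\pm(0)=\tfrac12\sqrt{Z(0)}\,(1\pm h/z).$$

Expand the fundamental matrix in powers of $r$. A term of order $n\ge1$ is an integral of $r(x_1)\cdots r(x_n)e^{-z\,l(x)}$ over a simplex, where $l\ge0$ is affine and $\partial l/\partial x_1=\pm2$. It is thus the Laplace transform of a function on $[0,2\tau_q]$ bounded by $C^n/(n-1)!$. Hence

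$$\frac1{zG_q(z^2)}=a_q^{-1}e^{z\tau_q}\Big(1-e^{-2z\tau_q}+\int_0^\infty e^{-zu}g_q(u)\,du\Big),$$

where $a_q=2(Z(0)Z(\tau_q))^{-1/2}$ and $|g_q|\le C$.

Invert the bracket by a geometric series, for large $z$. This shows that $zG_q(z^2)$ is the Laplace transform of a measure, converging absolutely and uniformly in $q$. On $[0,3\tau_q)$ the measure is $a_q\delta_{\tau_q}$ plus a density bounded by $Ca_q1_{\{u>\tau_q\}}$.

Let $m$ be the image of $a_q\,d\mu$ under $q\mapsto\tau_q$, and let $\ell_0=\min\operatorname{supp}m>0$. On $[0,3\ell_0)$ we obtain
$$w\,du=dm+g\,du,\qquad |g(u)|\le Cm([0,u]).$$
For $u$ near $\ell_0$ it follows that $W(u)\ge\frac12m([0,u])$. So $\ell=\ell_0$, and $w\ge-2CW$ near $\ell$.

*Sufficiency, Step 1: a positive trace.* Decrease $L$ so that $L<3\ell$. By (c), $e^{C_0\tau}W$ is nondecreasing on $[\ell,L]$, so $W>0$ on $(\ell,L]$. Fix $\alpha\ge\kappa+\gamma$ with $\alpha\ell>2C_0$. From now on, "trace" means $\alpha$-trace. Differentiating Sonine's integral

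$$\frac{\sin(\tau\sqrt{\lambda-\alpha})}{\sqrt{\lambda-\alpha}}=\int_0^\tau I_0\big(\sqrt{\alpha(\tau^2-u^2)}\big)\cos(u\sqrt\lambda)\,du$$

gives

$$w_\alpha(\tau)=w(\tau)+\frac{\alpha\tau}2\int_0^\tau\sum_{j\ge0}\frac{(\alpha(\tau^2-u^2)/4)^j}{j!\,(j+1)!}\,w(u)\,du .$$

The series decreases in $u$ and equals 1 at $u=\tau$. Integration by parts therefore gives $w_\alpha\ge w+\frac12\alpha\tau W$ on $[\ell,L]$. Thus

$$w_\alpha=0\ \text{ on }[0,\ell],\qquad w_\alpha>0\ \text{ on }(\ell,L]. \tag{5.2}$$

Fix $\ell<L_1<L_2<L$. The second formula in (5.1) has the following consequence.

(†) Suppose a trace is nonnegative on $[0,L]$, at least $c>0$ on $[L_1,L_2]$, and bounded in modulus by $Ce^{C\tau}$. Then its kernel is at least $e^{-L^2/4t}$ on $(0,t_0]$, where $t_0>0$ depends on the trace only through $c$ and $C$.

*Step 2: an isolated lowest atom.* Suppose that $\nu$ has a positive atom at $\kappa$ and is otherwise carried by $[\kappa_1,\infty)$, with $\kappa<\kappa_1\le\alpha$. This step uses only that assumption, $\nu\in\mathcal M$, (a) and (5.2).

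Take $\delta>0$ with $\ell+2\delta<L_1$. Choose $\chi\in C_c^\infty(0,\ell+2\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[\ell,\ell+\delta]$, and a probability density $\phi\in C_c^\infty(\ell,\ell+\delta)$. By Lemma 5.1,

$$\bar S=\int\phi(\tau)S_{\tau,\kappa}\,d\tau=2\Big(1+\frac{\alpha-\kappa}{s+\kappa}\Big)B[\phi]$$

has a measure in $\mathcal M$ carried by $\{\kappa\}\cup[\alpha,\infty)$. By the support principle, its trace $v$ vanishes up to $\min\operatorname{supp}\phi>\ell$. So for small $\epsilon>0$ we have $\epsilon|v|\le\frac12w_\alpha$ on $[0,L]$, and $\epsilon|v|\le e^{\tau\sqrt\alpha}$ everywhere. Set

$$f=\chi\,(w_\alpha-\epsilon v)\ge0,\qquad E=G-\epsilon\bar S-B[f].$$

Then $B[f]\in\mathcal C$, and $E$ has a finite measure on $\{\kappa\}\cup[\kappa_1,\infty)$. On $[0,L]$ the trace of $E$ is $(1-\chi)(w_\alpha-\epsilon v)$. In particular $E(s)=O(e^{-(\ell+\delta)\sqrt s})$.

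By (†), the kernel of $E$ is positive on $(0,t_0]$, with $t_0$ independent of $\delta$ and $\epsilon$. For $t\ge t_0$ we have $k(t)\ge ce^{-\kappa t}$, while the subtracted kernels are at most $C(\delta+\epsilon)e^{-\kappa t}$. Choosing first $\delta$ and then $\epsilon$ small makes the kernel of $E$ positive everywhere.

Theorem 4.1 now gives $E+\frac\epsilon2S_{\tau,\kappa}\in\mathcal C$ for every $\tau\in(\ell,\ell+\delta)$. Lemma 2.1 gives $E+\epsilon\bar S\in\mathcal C$, and hence $G\in\mathcal C$.

*Step 3: the remaining case.* If $\kappa$ is not isolated in $\operatorname{supp}\nu$, choose $\kappa_1\in(\kappa,\kappa+\gamma)$ with $\nu([\kappa_1,\kappa+\gamma])>0$. Put $I=[\kappa,\kappa_1)$, so that $\nu(I)>0$. There is a $t_1$ such that

$$k(t)>\int_Ie^{-\beta t}d\nu(\beta)\qquad\text{for }t\ge t_1. \tag{5.3}$$

Take $T>L$ and a probability density $\phi\in C_c^\infty(T,T+1)$. For $\beta\in I$ define

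$$P_\beta=\int\phi(\tau)\,\frac{\sinh(\tau\sqrt{\alpha-\beta})}{\sqrt{\alpha-\beta}}\,S_{\tau,\beta}\,d\tau .$$

Its measure is a unit atom at $\beta$ plus a measure on $[\alpha,\infty)$, whose logarithmic moment is bounded uniformly in $\beta$. Its trace vanishes on $[0,T]$. If $p_\beta$ is its kernel, then $e^{\beta t}p_\beta(t)$ increases to 1, by (2.4). This monotonicity and the inequality $x/\sinh x\le2e^{-x/2}$ give, for $s>0$,

$$p_\beta(t)\le(s+\beta)e^{st}P_\beta(s)\le2\exp\big(st+(T+1)\sqrt\alpha-\tfrac12T\sqrt s\big).$$

Taking $\sqrt s=T/4t$ yields $p_\beta(t)\le2\exp\big((T+1)\sqrt\alpha-T^2/16t\big)$.

By (a) and (†), $k\ge ce^{-L^2/4t}$ on $(0,t_1]$. So for large $T$ the kernel of $E=G-\int_IP_\beta\,d\nu(\beta)$ is positive on $(0,t_1]$. By (5.3) it is also positive for $t\ge t_1$. The measure of $E$ is in $\mathcal M$ and is carried by $[\kappa_1,\infty)$, and its trace satisfies (5.2).

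Step 2 therefore applies to $E+\frac12\nu(I)P_\beta$ for each $\beta\in I$. Lemma 2.1 gives $G\in\mathcal C$. ∎

## 6. Systems Governed by Multi-Dimensional Diffusion Operators

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, and consider

$$\rho\Phi_t=\operatorname{div}(D\nabla\Phi)+\rho b_1u(t)\ \text{ in }\Omega,\qquad D\nabla\Phi\cdot\mathbf n+h\Phi=0\ \text{ on }\partial\Omega, \tag{6.1}$$

$$\Phi(0,\cdot)=0,\qquad y(t)=\int_\Omega\rho b_0\Phi\,dx. \tag{6.2}$$

The capacity $\rho$ and the symmetric diffusion matrix $D$ are measurable, bounded and uniformly positive. The evaporation rate $h\ge0$ is bounded and not almost everywhere zero. The functions $b_1,b_0\in L_2(\Omega)$ describe the blood supply and the region read by the sensor. They are nonnegative and nonzero, and their supports are disjoint.

Let $A$ be the associated positive self-adjoint operator on $L_2(\rho\,dx)$. Then $y=k*u$ with $k(t)=\langle b_0,e^{-tA}b_1\rangle$. This is the kernel of a finite signed measure $\nu$, whose transform we denote by $G$.

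We call the skin *regular* if it satisfies the following two assumptions.

i. (Source and sensor) There are bounded open sets $O_0,O_1\subset\mathbb R^d$, with smooth boundaries and disjoint closures, such that $b_j$ is $1_{O_j}$ times a smooth positive function on $\mathbb R^d$.

ii. (Fastest routes) There is a smooth metric $g$ on $\mathbb R^d$, Euclidean outside a compact set, with $\rho^{-1}D\le g^{-1}$ a.e. in $\Omega$. The union of the shortest $g$-geodesics from $\overline O_1$ to $\overline O_0$ has an open neighborhood, contained in $\Omega$, on which $\rho$ and $D$ are smooth and $\rho^{-1}D=g^{-1}$.

For a smooth medium one takes $g$ to be an extension of $\rho D^{-1}$, and (ii) asks only that the shortest geodesics lie in $\Omega$. They need not be unique, isolated or nondegenerate. Assumption (ii) also allows rough inclusions away from these routes.

**Theorem 6.1** If the skin is regular, then $G\in\mathcal C$. That is, there is a population whose mean output equals the output of (6.1), (6.2) for every locally integrable input and every $t\ge0$.

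Without (i) and (ii), there is a single one-dimensional skin, with transfer function $S$, such that $G+\epsilon S\in\mathcal C$ for every $\epsilon>0$.

**Proof** The operator $A$ has compact resolvent, and its semigroup is positivity improving [11, Ch. 4]. So $k>0$, and the lowest eigenvalue $\kappa>0$ is simple, with a positive eigenfunction. This gives (a) and (b).

We use finite speed of propagation. If $\rho^{-1}D\le g^{-1}$, then $\cos(\tau\sqrt A)$ and $A^{-1/2}\sin(\tau\sqrt A)$ enlarge supports by at most $\tau$ in $g$-distance. This is equivalent to the Davies–Gaffney estimate, which holds for measurable coefficients [12].

Taking $g$ to be a small multiple of the Euclidean metric shows that $\ell>0$ for every skin. By (5.1), $G(s)=O(e^{-\ell\sqrt s})$. The second assertion follows from Theorem 4.1, with $\tau<\ell$, $\beta=\kappa$, and $\kappa_1=\alpha$ equal to the second eigenvalue of $A$.

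Now assume (i) and (ii). By interpolation, $b_0,b_1\in H^{1/4}(\Omega)=\operatorname{Dom}(A^{1/8})$. Hence $\int\lambda^{1/4}d|\nu|<\infty$, and $\nu\in\mathcal M$. It remains to verify (c) for
$$w(\tau)=\langle b_0,U(\tau)\rangle,\qquad U(\tau)=\cos(\tau\sqrt A)b_1 .$$

Let $\psi_j$ be the $g$-distance to $O_j$, and let $\ell_g$ be the distance between $O_0$ and $O_1$. The compact sets $\Gamma_\epsilon=\{\psi_0+\psi_1\le\ell_g+\epsilon\}$ decrease to $\Gamma_0$, the union of the shortest geodesics.

Each of these geodesics meets both boundaries orthogonally. Prolong it by a small length $\delta$ into $O_0$. The new endpoint is at distance $\delta$ from $\partial O_0$, and hence at distance $\ell_g+\delta$ from $O_1$. The prolonged geodesic is thus still minimizing, so $\Gamma_0$ does not meet the cut locus of $\partial O_1$. Consequently $\Gamma_0$ has a neighborhood $\mathcal T$, inside the smooth part of the medium, with geodesic normal coordinates based on an open subset of $\partial O_1$. The normal coordinate is the signed distance $\psi$, negative in $O_1$.

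On $\mathcal T$ we use a progressing wave expansion [15, Ch. VI]. Let $\mathcal L=\rho^{-1}\operatorname{div}D\nabla$ and $H_j(x)=x_+^j/j!$, with $H_0$ the Heaviside function. Put

$$U_N=\sum_\pm\sum_{j=0}^Na_j^\pm(x)H_j(\pm\tau-\psi),\qquad 2\partial_\psi a_j^\pm+(\mathcal L\psi)a_j^\pm=\mathcal La_{j-1}^\pm,\quad a_{-1}^\pm=0 .$$

Then $(\partial_\tau^2-\mathcal L)U_N=-\sum_\pm(\mathcal La_N^\pm)H_N(\pm\tau-\psi)$, which is of class $C^{N-1}$.

On $\psi=0$, let both $a_0^\pm$ equal half the boundary value of $b_1$. Then choose the values of $a_j^++a_j^-$ and $a_j^+-a_j^-$ there, successively, so that $U_N(0)-b_1$ and $\partial_\tau U_N(0)$ vanish to order $N$ at $\psi=0$. These two functions are then also $C^{N-1}$. The amplitude $a_0^+$ solves a homogeneous linear equation along each ray, so it is positive throughout $\mathcal T$.

Choose $\epsilon>0$ and $\chi\in C_c^\infty(\mathcal T)$ with $\chi=1$ near $\Gamma_{2\epsilon}$. For $\tau\geq0$ write $U-\chi U_N=V_1+V_2$, where the $V_i$ solve the wave equation with the following data.

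- $V_2$ has Cauchy data $((1-\chi)b_1,0)$ and forcing $[\mathcal L,\chi]U_N$. At time $\tau$ these are supported where $\psi_1\le\tau$ and $\psi_0+\psi_1>\ell_g+2\epsilon$, hence where $\psi_0>\ell_g+2\epsilon-\tau$. By finite speed, $V_2=0$ on $O_0\cap\Omega$ for $\tau\le\ell_g+\epsilon$.
- $V_1$ has Cauchy data $(\chi(b_1-U_N(0)),-\chi\partial_\tau U_N(0))$ and forcing $-\chi(\partial_\tau^2-\mathcal L)U_N$. For large $N$ these lie in $\operatorname{Dom}(A^d)$, continuously in $\tau$. By interior elliptic regularity, $V_1$ is continuous on $[0,\infty)\times\mathcal T$. By finite speed it vanishes for $\tau<\psi_1$.

Let $x\in O_0\cap\Omega$ and $\tau\le\ell_g+\epsilon$. Then $U(\tau,x)=0$ unless $\ell_g\le\psi_1(x)\le\tau$. In that case $x\in\Gamma_\epsilon$, and almost everywhere
$$U(\tau,x)=a_0^+(x)+o(1),\qquad\text{uniformly as }\tau\downarrow\ell_g .$$
So $w=0$ on $[0,\ell_g]$, and $w>0$ immediately afterwards. Thus (c) holds with $C_0=0$, and Theorem 5.1 applies. ∎

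The term $\epsilon S$ cannot be removed in general.

**Example 6.1** Let $\Omega$ be a large ball in $\mathbb R^3$, with $\rho=1$, $D=I$ and $h=1$. Let $b_0$ and $b_1$ be the indicators of the unions of the balls of radius $10^{-j-1}$, $j\ge1$, centered at $(-10^{-j},0,0)$ and $(1+10^{-j},0,0)$, respectively.

By finite speed and Kirchhoff's formula, on $[0,2]$ the measure $4\pi\tau W(\tau)\,d\tau$ is the image of $b_0(x)b_1(x')\,dx\,dx'$ under $|x-x'|$. Hence $\ell=1$, and $W(1+5\cdot10^{-j})=0$ for every $j$. But (c) would force $W>0$ on some interval $(1,L]$. So $G\notin\mathcal C$, although (a) and (b) hold.

## 7. Consequences for the Estimator

We first show that the diffusivity must be allowed to depend on depth.

**Proposition 7.1** If every member of a population has constant $q_1$, the moments $m_j=\int_0^\infty t^jk(t)\,dt$ satisfy $m_0m_2\ge\frac53m_1^2$. There is a regular homogeneous skin in $\mathbb R^3$ that violates this inequality.

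**Proof** For constant $q_1$,
$$1/G_q(s)=q_0\cosh\sqrt{s/q_1}+\sqrt{sq_1}\,\sinh\sqrt{s/q_1}=q_0(1+a_1s+a_2s^2+\cdots),$$
where
$$a_1=\frac1{2q_1}+\frac1{q_0},\qquad a_2=\frac1{24q_1^2}+\frac1{6q_0q_1}\le\frac{a_1^2}6 .$$
Thus $m_0m_2/m_1^2=2(1-a_2/a_1^2)\ge\frac53$ for a single member. The Cauchy–Schwarz inequality extends this to mixtures.

Take the unit ball, with $\rho=1$, $D=I$, $h=2$, $b_1=1_{\{|x|<r\}}$ and $b_0=1_{\{1-r<|x|<2\}}$. This skin is regular for $r<\frac12$. As $r\to0$, $G(s)/G(0)$ converges, uniformly for complex $s$ near zero, to the normalized boundary value of the Green function with pole at the origin. That value is

$$\frac2{\cosh\sqrt s+\sinh\sqrt s/\sqrt s}=\frac1{1+s/3+s^2/40+\cdots}.$$

So $m_0m_2/m_1^2\to\frac{31}{20}<\frac53$. ∎

Now suppose that we observe $V_j=y_j+\varepsilon_j$ for $j=1,\dots,n$, where $y_j=(k*u_j)(t_j)$. The times lie in a fixed interval $[0,T]$, and the inputs are known, with $|u_j|\le1$. The errors are uncorrelated, with mean zero and variance $\sigma^2$. The pooled estimator $\hat\mu$ minimizes

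$$\sum_{j=1}^n\Big(V_j-\int(k_q*u_j)(t_j)\,d\mu\Big)^2$$

over positive measures on $Q_\Lambda$ of mass at most $\Lambda$. A minimizer exists by compactness. Let $\hat y_j$ be the fitted values.

**Theorem 7.1** Let $k$ be the impulse response of a regular skin. For every sufficiently large $\Lambda$, depending on the skin, and every $n\ge2$,

$$\mathbb E\,\frac1n\sum_{j=1}^n(\hat y_j-y_j)^2\le C(\Lambda,T)\,\frac{\sigma^2\log^2n+\sigma}n .$$

**Proof** By Theorem 6.1, $(y_j)$ is feasible for large $\Lambda$. By (2.3), all feasible kernels are analytic in $\operatorname{Re}t>0$ and bounded there by $C(1+(\operatorname{Re}t)^{-1/2})$.

Discard an initial interval of length about $n^{-2}$. On each of the $O(\log n)$ remaining dyadic intervals in $[0,T]$, replace the kernel by its Taylor polynomial of degree $O(\log n)$ at the midpoint. The error in $L_1(0,T)$ is $O(1/n)$. Hence all feasible output vectors lie, coordinatewise, within $C/n$ of a fixed subspace of $\mathbb R^n$ of dimension $O(\log^2n)$.

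Let $\mathsf P$ be the orthogonal projection onto this subspace, and let $|\cdot|_n$ be the root mean square norm. Optimality of $\hat\mu$ gives

$$|\hat y-y|_n^2\le2\langle\varepsilon,\hat y-y\rangle_n\le2|\mathsf P\varepsilon|_n|\hat y-y|_n+Cn^{-1}|\varepsilon|_n .$$

So $|\hat y-y|_n^2\le4|\mathsf P\varepsilon|_n^2+Cn^{-1}|\varepsilon|_n$. Taking expectations proves the theorem. ∎

**Proposition 7.2** For every regular skin there are representing populations that give positive weight to members with arbitrarily large travel time $\tau_q=\int_0^1q_1^{-1/2}$. In particular, the representing distribution is not unique.

**Proof** Take $\alpha>\kappa$, $T>L$, and a probability density $\phi\in C_c^\infty(T,T+1)$. Subtracting $\epsilon B[\phi]$ from $G$ preserves (b), (c) and membership of the measure in $\mathcal M$. By (5.1), (†) and $\alpha>\kappa$, the kernel of $B[\phi]$ is $o(k)$ both as $t\to0$ and as $t\to\infty$. So (a) is also preserved for small $\epsilon$, and $G-\epsilon B[\phi]\in\mathcal C$ by Theorem 5.1. The members making up $B[\phi]$ have travel times greater than $T$. ∎

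## 8. Discussion and Concluding Remarks

For a regular skin, lateral exchange, anisotropy and geometry can be replaced, without error, by randomness in a uniformly bounded family of one-dimensional equations. The hypothesis of [13] is thus justified as a forward model once the diffusivity varies with depth and the evaporation rate is random. By Proposition 7.2, a fitted distribution should be read as a description of the response, rather than as a census of physical pathways. Proposition 7.1 gives a moment test that can reject constant diffusivities without fitting any model.

Several questions remain open. Our proof gives no explicit bound on $\Lambda$ in terms of the medium. We have not treated jumps in the coefficients across the fastest routes, where Theorem 5.1 reduces the problem to checking condition (c). Nor have we treated a multi-dimensional skin whose input and output are concentrated on the boundary. Its spectral measure need not be finite, so Lemma 4.2 would need to be replaced.

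**References**

[1] L. Asserian, S. E. Luczak and I. G. Rosen, Prohorov metric-based nonparametric estimation of the distribution of random parameters in abstract parabolic systems with application to the transdermal transport of alcohol, arXiv:2304.11806, 2023.

[2] H. T. Banks, K. B. Flores, I. G. Rosen, E. M. Rutter, M. Sirlanci and W. C. Thompson, The Prohorov metric framework and aggregate data inverse problems for random PDEs, Commun. Appl. Anal., 22, 2018, pp. 415–446.

[3] O. A. Cirpka and P. K. Kitanidis, An advective-dispersive stream tube approach for the transfer of conservative-tracer data to reactive transport, Water Resour. Res., 36, 2000, pp. 1209–1220.

[4] G. Freiling and V. Yurko, Inverse Sturm–Liouville Problems and Their Applications, Nova Science, 2001.

[5] I. Horváth and M. Telek, A constructive proof of the phase-type characterization theorem, arXiv:1502.00521, 2015.

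[6] J. T. Kent, Eigenvalue expansions for diffusion hitting times, Z. Wahrsch. Verw. Gebiete, 52, 1980, pp. 309–319.

[7] L. Miclo, On absorption times and Dirichlet eigenvalues, ESAIM Probab. Stat., 14, 2010, pp. 117–150.

[8] J. Mikusiński, Operational Calculus, Pergamon Press, 1959.

[9] C. A. O'Cinneide, Characterization of phase-type distributions, Stochastic Models, 6, 1990, pp. 1–57.

[10] C. A. O'Cinneide, Phase-type distributions and invariant polytopes, Adv. Appl. Probab., 23, 1991, pp. 515–535.

[11] E. M. Ouhabaz, Analysis of Heat Equations on Domains, Princeton University Press, 2005.

[12] A. Sikora, Riesz transform, Gaussian bounds and the method of wave equation, Math. Z., 247, 2004, pp. 643–662.

[13] M. Sirlanci, S. E. Luczak, C. E. Fairbairn, D. Kang, R. Pan, X. Yu and I. G. Rosen, Estimating the distribution of random parameters in a diffusion equation forward model for a transdermal alcohol biosensor, arXiv:1808.04058, 2018.

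[14] M. Sirlanci, S. E. Luczak, C. E. Fairbairn, K. Bresin, D. Kang and I. G. Rosen, Deconvolving the input to random abstract parabolic systems; a population model-based approach to estimating blood/breath alcohol concentration from transdermal alcohol biosensor data, arXiv:1807.05088, 2018.

[15] R. Courant and D. Hilbert, Methods of Mathematical Physics, Vol. II, Interscience, 1962.

[16] I. I. Hirschman and D. V. Widder, The Convolution Transform, Princeton University Press, 1955.
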